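# A Short Proof of the Corrected PALORA Convergence Bound for Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The scheduler PALORA of Zhang et al. rests on a theorem that bounds the final loss-value gap of federated learning (FL) in terms of the selected participants and the numbers of local iterations. In this paper, the bound is proved by summing one inequality for the squared distance to the optimum. No auxiliary model, drift recursion, or recursion on reciprocal gaps is used, and the bound is improved by a factor of four. The setting is that of the original theorem: convex, smooth, Lipschitz losses, bounded gradient divergence, aligned gradients, and a small learning rate ($\eta\beta\le1$). Two conditions missing from the printed statement are made explicit: the denominator of the bound is positive, and no earlier global model has a smaller gap than the final one. Neither can be dropped. In particular, a two-device example shows that the printed statement is false without the second condition.

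**Index Terms**—Federated learning, convergence analysis, participant selection, local iterations

## 1 Introduction

In FL, devices train a shared model by running gradient descent on their own data, and a server periodically averages the results [1]. In a mobile edge network, both the participants and the number of local iterations can change between aggregations. A scheduler therefore needs to know how these choices affect convergence.

Zhang, Chen, Zhou, Wang, and Lin address this question in the main theorem of [2] (Theorem 1 there), and build PALORA on it. Their proof follows the approach of Wang et al. [3]. An auxiliary model is trained centrally in each interval, and it is compared with both the optimal model and the FL model.

The auxiliary model can be avoided. Each participant runs ordinary gradient descent, so its local model satisfies the textbook inequality for that method. Averaging these inequalities produces a variance term, which absorbs the disagreement among the local models. The resulting inequality telescopes.

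The statement itself needs a correction. In [2], one symbol $\zeta$ denotes both the desired gap and the final gap. The bound is proved here under the corresponding *stopping condition*, i.e., the gap of the global model has not fallen below $\zeta$ before training ends. This condition is not printed in [2], but a stronger one is assumed in [3, Lemma 2]. With no such condition, the bound is false.

This paper contributes three results:

- Under the assumptions of [2] with $\eta\beta\le 1$, the stopping condition, and a positive denominator, the bound is given a short self-contained proof and is improved by a factor of four. Participants, weights, and numbers of local iterations may vary across intervals.
- Without the stopping condition, the same proof bounds the gap of the best global model and the weighted mean of the gaps.
- A counterexample shows that the stopping condition cannot be dropped for the final model, however small the learning rate is.

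Section 2 reviews earlier work, and Section 3 describes the training process. Section 4 contains the theorem, its proof, and the counterexample. Section 5 discusses the hypotheses, and Section 6 concludes.

## 2 Related Work

The bound in [2] extends [3, Lemma 2] from full participation and a fixed number of local iterations to varying schedules. The argument in [3] has five parts: 1) a recursion for the distance between each local model and the auxiliary model; 2) a second recursion for their average; 3) monotonicity of the distance from the auxiliary model to the optimum; 4) a descent estimate for the reciprocal of its gap; 5) a bound on the jump of this reciprocal at each aggregation. The outline printed in [2] takes the same route. Its details are in an external appendix, which is neither consulted nor used here. None of the five parts appears in the proof below.

Another line of work tracks a virtual average of the local models at every iteration [4], [5], [6]. The squared distance to the optimum is a standard potential there, but the drift of the local models must also be controlled along the way. The work closest to this paper compares only the endpoints of local training. Jiang, Rodomanov, and Stich [7] absorb a heterogeneity error into the variance of the endpoints of regularized local problems. Tovmasyan et al. [8] combine this idea with the endpoint inequality for gradient descent to analyze SCAFFOLD. Both study drift-corrected methods under Hessian similarity. Lemma 1 below uses the same mechanism for plain averaging under bounded gradient divergence. The endpoint inequality itself is classical, see, e.g., [9].

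Comparing two convex functions through their gradients along a gradient flow is also known [10], [11], [12]. Lemma 2 is an elementary case of [12, Theorem 3.1]. What is added here is the observation that these two tools yield the bound of [2], including its linear dependence on the average divergence. Both lemmas are proved in full.

## 3 System Model

### 3.1 Loss Functions

Each device $m$ has a dataset $\mathcal D_m$ and a loss $F_m:\mathbb R^d\to\mathbb R$. The global loss $F$ is the average of all $F_m$, weighted by $|\mathcal D_m|$. It has a minimizer $\omega^*$.

Training consists of $I$ intervals. In interval $i$, a nonempty set $\mathcal S_i$ of participants and an integer $N_i\ge1$ are chosen. The weights and the joint loss of the participants are

$$
p_{m,i}=\frac{|\mathcal D_m|}{\sum_{k\in\mathcal S_i}|\mathcal D_k|},\qquad G_i=\sum_{m\in\mathcal S_i}p_{m,i}F_m. \tag{1}
$$

The function $G_i$ is denoted by $F_i$ in [2, Eq. (13)].

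### 3.2 Local Training and Aggregation

In interval $i$, participant $m$ starts from the global model $\omega_{i-1}$ and applies the step $x\mapsto x-\eta\nabla F_m(x)$ exactly $N_i$ times. Its result is $x_{m,i}$, and the new global model is

$$
\omega_i=\sum_{m\in\mathcal S_i}p_{m,i}\,x_{m,i}. \tag{2}
$$

The final model $\omega_I$ is denoted by $\omega(T)$ in [2]. Radio resources affect only the duration of an interval, so they are omitted. The gap and the distance of a global model are written as

$$
\theta_i=F(\omega_i)-F(\omega^*),\qquad r_i=\|\omega_i-\omega^*\|,\qquad 0\le i\le I.
$$

## 4 Theoretical Study of the Convergence Bound

### 4.1 Convergence Criteria

The assumptions are those of [2, Section 4.1], with the small learning rate specified as in [3].

- **A1.** Each $F_m$ is convex and has a $\beta$-Lipschitz gradient, and $0<\eta\le1/\beta$.
- **A2.** Each $F_m$ satisfies $|F_m(x)-F_m(y)|\le\rho\|x-y\|$ for all models $x,y$ produced during training.
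- **A3.** For all $i$, $m\in\mathcal S_i$, and $x$, we have $\|\nabla F_m(x)-\nabla G_i(x)\|\le\delta_{m,i}$.
- **A4.** There is $\xi\in(0,1)$ such that $\|\nabla F(x)-\eta\beta\nabla G_i(x)\|\le\xi\|\nabla F(x)\|$ for all $i$ and $x$.

As in [2], let $\delta_i=\sum_{m\in\mathcal S_i}p_{m,i}\delta_{m,i}$ and $\kappa=\min_{1\le i\le I}r_{i-1}^{-2}$. Define

$$
\psi_i=\frac{\delta_i}{\beta}\left((1+\eta\beta)^{N_i}-1\right)-\eta\delta_iN_i,
\qquad
\Lambda(\zeta)=\sum_{i=1}^I\left[\frac{N_i\kappa(1-\xi)}{2\beta}-\frac{\rho\psi_i}{\zeta^2}\right]. \tag{3}
$$

In this notation, the claim of [2, Theorem 1] is

$$
\theta_I\le\frac1{\Lambda(\zeta)},\qquad\text{where }\zeta=\theta_I. \tag{4}
$$

The right-hand side is undefined or negative unless $\zeta>0$ and $\Lambda(\zeta)>0$. The stopping condition is

$$
\theta_i\ge\zeta,\qquad 0\le i\le I. \tag{5}
$$

**Theorem 1.** *Under A1–A4, every run satisfies*

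$$
2(1-\xi)\sum_{i=1}^IN_i\theta_i\le\beta r_0^2+8\rho\sum_{i=1}^I\psi_i. \tag{6}
$$

*Moreover, $\Lambda(\zeta)\le1/(4\zeta)$ for every $\zeta>0$ that satisfies Eq. (5). In particular, if $\zeta=\theta_I>0$ satisfies Eq. (5) and $\Lambda(\zeta)>0$, then*

$$
F(\omega_I)-F(\omega^*)\le\frac1{4\Lambda(\zeta)},
$$

*and hence Eq. (4) holds.*

### 4.2 Proof of the Bound

The proof has two steps. Lemma 1 measures the progress of one interval on the participants' loss $G_i$. Lemma 2 converts it into progress on $F$.

**Lemma 1.** *Under A1–A3, for $1\le i\le I$,*

$$
r_i^2+2\eta N_i\,[G_i(\omega_i)-G_i(\omega^*)]\le r_{i-1}^2+\frac{8\rho\psi_i}{\beta}. \tag{7}
$$

*Proof:* Let $f$ be convex with a $\beta$-Lipschitz gradient, and let $y_{n+1}=y_n-\eta\nabla f(y_n)$. Smoothness with $\eta\beta\le1$, followed by convexity, gives

$$
\begin{aligned}
f(y_{n+1})&\le f(y_n)-\tfrac\eta2\|\nabla f(y_n)\|^2\\
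&\le f(\omega^*)+\langle\nabla f(y_n),y_n-\omega^*\rangle-\tfrac\eta2\|\nabla f(y_n)\|^2\\
&=f(\omega^*)+\tfrac1{2\eta}\left(\|y_n-\omega^*\|^2-\|y_{n+1}-\omega^*\|^2\right).
\end{aligned}
$$

By the first line, $f(y_n)$ is nonincreasing. Summing over $0\le n<N$ thus yields the endpoint inequality

$$
\|y_N-\omega^*\|^2+2\eta N\,[f(y_N)-f(\omega^*)]\le\|y_0-\omega^*\|^2. \tag{8}
$$

Here $\omega^*$ need not minimize $f$.

If $N_i=1$, then $\omega_i=\omega_{i-1}-\eta\nabla G_i(\omega_{i-1})$ and $\psi_i=0$. In this case, Eq. (7) is Eq. (8) with $f=G_i$.

Now let $N_i\ge2$. Write $h=\eta N_i$, $p_m=p_{m,i}$, $x_m=x_{m,i}$, and $d_m=\|x_m-\omega_i\|$. Since $\omega_i$ is the weighted mean of the $x_m$, we have $\sum_mp_m\|x_m-\omega^*\|^2=r_i^2+\sum_mp_md_m^2$. Averaging Eq. (8) over the participants, with $f=F_m$, therefore gives

$$
r_i^2+\sum_mp_md_m^2+2h\Big[\sum_mp_mF_m(x_m)-G_i(\omega^*)\Big]\le r_{i-1}^2. \tag{9}
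$$

Let $E_m=F_m-G_i$. The quantity $|E_m(x_m)-E_m(\omega_i)|$ is at most $2\rho d_m$ by A2 and at most $\delta_{m,i}d_m$ by A3. It is thus at most their geometric mean, so

$$
2h\,|E_m(x_m)-E_m(\omega_i)|\le2h\sqrt{2\rho\delta_{m,i}}\;d_m\le d_m^2+2\rho\delta_{m,i}h^2.
$$

Using $\sum_mp_mE_m(\omega_i)=0$ and Jensen's inequality for $G_i$, we obtain

$$
\begin{aligned}
2h\sum_mp_mF_m(x_m)&=2h\sum_mp_m\big[G_i(x_m)+E_m(x_m)-E_m(\omega_i)\big]\\
&\ge2h\,G_i(\omega_i)-\sum_mp_md_m^2-2\rho\delta_ih^2.
\end{aligned}
$$

When this is substituted into Eq. (9), the variance $\sum_mp_md_m^2$ cancels, and only the error $2\rho\delta_ih^2$ remains. By the binomial theorem and $N_i\ge2$,

$$
\psi_i\ge\binom{N_i}{2}\eta^2\beta\delta_i\ge\frac{\beta\delta_ih^2}{4}.
$$

Hence this error is at most $8\rho\psi_i/\beta$. □

**Lemma 2.** *Under A1 and A4, for all $i$ and $x$,*

$$
(1-\xi)\,[F(x)-F(\omega^*)]\le\eta\beta\,[G_i(x)-G_i(\omega^*)]. \tag{10}
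$$

*Proof:* At $\omega^*$, A4 gives $\nabla G_i(\omega^*)=0$, so $\omega^*$ minimizes $G_i$. At every point, A4 and the Cauchy–Schwarz inequality give

$$
(1-\xi)\|\nabla F\|^2\le\eta\beta\langle\nabla G_i,\nabla F\rangle.
$$

Let $y(t)$ solve $y'=-\nabla F(y)$ with $y(0)=x$. The solution exists for all $t\ge0$ because $\nabla F$ is Lipschitz. Integrating the last inequality along it yields

$$
(1-\xi)[F(x)-F(y(t))]\le\eta\beta[G_i(x)-G_i(y(t))]\le\eta\beta[G_i(x)-G_i(\omega^*)].
$$

By convexity, $\frac{d}{dt}\|y-\omega^*\|^2\le-2[F(y)-F(\omega^*)]$. Since a squared distance stays nonnegative, $\inf_{t\ge0}F(y(t))=F(\omega^*)$. Eq. (10) follows. □

*Proof of Theorem 1:* Multiplying Eq. (7) by $\beta$ and applying Eq. (10) at $\omega_i$ gives

$$
2(1-\xi)N_i\theta_i\le\beta\,(r_{i-1}^2-r_i^2)+8\rho\psi_i.
$$

Summing over $i$ proves Eq. (6).

Let $\zeta>0$ satisfy Eq. (5). Smoothness of $F$ gives $\zeta\le\theta_0\le\beta r_0^2/2$, and $\kappa\le r_0^{-2}$ by definition. Therefore,

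$$
\frac{\kappa(1-\xi)}{2\beta}\sum_iN_i
\le\frac{2(1-\xi)\sum_iN_i\theta_i}{4\beta r_0^2\,\zeta}
\le\frac1{4\zeta}+\frac{2\rho\sum_i\psi_i}{\beta r_0^2\,\zeta}
\le\frac1{4\zeta}+\frac{\rho\sum_i\psi_i}{\zeta^2}.
$$

This is $\Lambda(\zeta)\le1/(4\zeta)$. When $\Lambda(\zeta)>0$, it is equivalent to $\zeta\le1/(4\Lambda(\zeta))$. □

Two observations follow from the proof: 1) For any run, $\zeta=\min_{0\le i\le I}\theta_i$ satisfies Eq. (5). Hence the best global model obeys $\zeta\le1/(4\Lambda(\zeta))$ whenever $\zeta$ and $\Lambda(\zeta)$ are positive. 2) Eq. (5) can be weakened. It suffices that $\zeta$ is at most $\theta_0$ and at most the weighted mean $\sum_iN_i\theta_i/\sum_iN_i$.

### 4.3 A Counterexample Without the Stopping Condition

**Theorem 2.** *For every $\eta\in(0,1)$, there is a run with two devices that satisfies A1–A4 with $\beta=1$, has $\theta_I>0$ and $\Lambda(\theta_I)>0$, and violates Eq. (4).*

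*Proof:* The run first approaches the optimum with one local iteration per interval. A last interval with two local iterations then moves it away.

Let $H(x)=x^2/2$ for $|x|\le2$ and $H(x)=2|x|-2$ otherwise. Two devices of equal weight participate in every interval, with losses

$$
F_1(x)=H(x+1),\qquad F_2(x)=\tfrac12H(x-2).
$$

Then $G_i=F$, and A1–A4 hold with $\beta=1$, $\rho=2$, $\delta_{m,i}=3/2$, and $\xi=1-\eta$. On $[0,1]$ we have $F'(x)=3x/4$. Thus $\omega^*=0$, and the gap at $x\in[0,1]$ is $3x^2/8$.

Starting from $x\in[0,1]$, the iterates of the two devices stay in $[-1,1]$ and $[0,2]$, respectively, where their losses are quadratic. Intervals with one and two local iterations therefore map $x$ to

$$
\left(1-\frac{3\eta}4\right)x
\qquad\text{and}\qquad
\frac{(1-\eta)^2+(1-\eta/2)^2}{2}\,x+\frac{\eta^2}4,
$$

respectively. Both maps send $(0,1]$ into itself.

Take $\omega_0=1$, $N_1=\dots=N_{I-1}=1$, and $N_I=2$. Then $\kappa=1$ and $\omega_I\ge\eta^2/4$, so $\theta_I\ge c:=3\eta^4/128$ for every $I$. Also, $\psi_i=0$ for $i<I$ and $\rho\psi_I=3\eta^2$. Hence

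$$
\Lambda(\theta_I)\ge\frac{(I+1)\eta}{2}-\frac{3\eta^2}{c^2}.
$$

For large $I$, this gives $0<1/\Lambda(\theta_I)<c\le\theta_I$. □

## 5 Discussion

For $\zeta=\theta_I$, the stopping condition asks no more than the auxiliary-model approach does. Condition 3 of [3, Lemma 2], carried over to this setting, requires the auxiliary model to end each interval with a gap of at least $\zeta$. That model starts at $\omega_{i-1}$ and takes the steps $v\mapsto v-\eta\nabla G_i(v)$. By smoothness and A4,

$$
F(v-\eta\nabla G_i(v))\le F(v)-\frac{\|\nabla F(v)\|^2-\|\nabla F(v)-\eta\beta\nabla G_i(v)\|^2}{2\beta}\le F(v).
$$

The condition of [3] therefore implies $\theta_{i-1}\ge\zeta$ for every $i$, which gives Eq. (5). The lemma in [3] also bounds the final gap using thresholds smaller than that gap. This variant is not part of [2, Theorem 1] and is not claimed here.

Two assumptions are stated informally in [2]. First, the learning rate is described as small, with typical values $\eta\le10^{-3}$ and $\beta\le10$. This range is covered by $\eta\beta\le1$, which is Condition 1 of [3, Lemma 2]. No bound on $\eta\beta N_i$ is needed. Second, A4 is stated in [2] with no restriction on its argument, and it is taken here to hold at every point. It is a strong assumption, because it makes $\omega^*$ a minimizer of every $G_i$. Under full participation with $\eta\beta<1$, it holds automatically with $\xi=1-\eta\beta$.

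## 6 Conclusion

The convergence bound behind PALORA was revisited in this paper. Its printed form was shown to fail on a run that moves away from a better earlier model. Under A1–A4, the stopping condition, and a positive denominator, the bound was proved and improved by a factor of four. The proof averages the endpoint inequality of gradient descent, compares the participants' loss with the global loss, and sums over the intervals.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017, pp. 1273–1282.

[2] J. Zhang, S. Chen, X. Zhou, X. Wang, and Y.-B. Lin, "Joint scheduling of participants, local iterations, and radio resources for fair federated learning over mobile edge networks," *IEEE Trans. Mobile Comput.*, 2022, doi: 10.1109/TMC.2022.3148208.

[3] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, pp. 1205–1221, 2019. Version with appendices: arXiv:1804.05271.

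[4] A. Khaled, K. Mishchenko, and P. Richtárik, "First analysis of local GD on heterogeneous data," arXiv:1909.04715, 2019.

[5] J. Wang *et al.*, "A field guide to federated optimization," arXiv:2107.06917, 2021.

[6] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[7] X. Jiang, A. Rodomanov, and S. U. Stich, "Federated optimization with doubly regularized drift correction," arXiv:2404.08447, 2024.

[8] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[9] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[10] T. Boulmezaoud, P. Cieutat, and A. Daniilidis, "Gradient flows, second-order gradient systems and convexity," *SIAM J. Optim.*, vol. 28, pp. 2049–2066, 2018.

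[11] P. Pérez-Aros, D. Salas, and E. Vilches, "Determination of convex functions via subgradients of minimal norm," *Math. Program.*, vol. 190, pp. 561–583, 2021.

[12] A. Daniilidis and D. Drusvyatskiy, "The slope robustly determines convex functions," arXiv:2303.16277, 2023.
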